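# Structurally Stable Traps for Noisy Subgradient Descent on Max–Min Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent planar examples show that Clarke subgradient descent with small bounded noise can converge to a nonminimizer for an open set of linear tilts. In the piecewise-affine example, eight pieces meet at the limit, a coincidence that no tilt removes. We ask whether trapping survives when every piece is perturbed separately. Take a max–min combination of $n$ smooth definable functions on $\mathbb R^d$ and add an affine function to each. Run the method with iid uniform noise of any positive radius and steps of order $k^{-\gamma}$, $\gamma\in(1/2,1]$, whose consecutive ratios tend to one. If $d\le2$ or $n\le3$, then for almost every perturbation, bounded iterates converge almost surely to a strict local minimizer. For every other pair $(d,n)$ this guarantee fails. The basic counterexample consists of four linear pieces on $\mathbb R^3$. For small noise and suitably shifted power-law steps, it attracts an open set of initial points to a point with a descent direction, and it continues to do so under every sufficiently small $C^1$ perturbation of the pieces. The ratio condition cannot be dropped: with periodically modulated steps, three pieces in the plane form an equally stable trap.

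## 1 Introduction

Small random perturbations keep gradient methods away from smooth strict saddles [13]. The same holds at generic saddles of definable functions that are weakly convex [4] or subdifferentially regular [5]. Davis, Drusvyatskiy, and Jiang [5] conjectured that regularity is unnecessary: after almost every linear tilt, bounded noisy subgradient iterates should converge to a local minimizer. Three planar counterexamples have since appeared [9, 10, 11].

The example of [11] is piecewise affine, with local form $\min\{|x|+2|y|,\,7|x|-|y|\}$. Eight affine pieces meet at its trapping point, whereas at most three pieces in general position meet at a point of the plane. A tilt adds the same function to every piece, so it preserves this coincidence. The parameter family in [11, Proposition A.1] preserves it too. This raises the possibility that the conjecture fails for such objectives only because tilts are too weak a notion of genericity.

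We show that this explanation is correct in the plane and incorrect from dimension three onward. Throughout, *definable* refers to a fixed o-minimal structure, and *almost every* refers to Lebesgue measure.

**Contributions.** The results concern max–min combinations of finitely many pieces.

- *Escape with arbitrarily small noise.* With slowly varying steps, the iterates almost surely do not converge to a nondegenerate point that has a descent direction and at most three active pieces. Every positive noise radius suffices.
- *A structurally stable trap.* Four linear pieces on $\mathbb R^3$, with affinely independent gradients, trap the method when the noise is small. The trap persists under independent $C^1$ perturbations of the pieces.
- *An exact threshold.* For $n$ smooth definable pieces on $\mathbb R^d$ and slowly varying steps, generic convergence of bounded iterates to local minimizers is guaranteed if and only if $d\le2$ or $n\le3$.
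- *The role of the schedule.* Periodic step multipliers, which the assumptions of [5] allow, can turn a three-piece planar saddle into a stable trap.

**Organization.** Section 2 states the question and the theorems. Section 3 reduces generic critical points to piecewise-linear models. Sections 4 and 5 prove escape, Section 6 constructs the trap, and Section 7 deduces the threshold. Section 8 gives further consequences, whose proofs are in Appendix A. Section 9 discusses the mechanisms and earlier work.

## 2 Setup and main results

We first specify the objectives and the algorithm, and then formulate the question.

### 2.1 Max–min objectives and standard runs

Let $\mathcal S$ be a nonempty family of nonempty subsets of $\{0,\dots,n-1\}$. A *max–min objective* with $C^1$ *pieces* $f_j:\mathbb R^d\to\mathbb R$ is

$$f=\Phi(f_0,\dots,f_{n-1}),\qquad \Phi(y):=\max_{S\in\mathcal S}\min_{j\in S}y_j. \tag{2.1}$$

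Every continuous piecewise-affine function has this form with affine pieces [12]. The *active* pieces at $z$ are those in $I(z):=\{j:f_j(z)=f(z)\}$. The Clarke subdifferential $\partial_{\mathrm c}f(z)$ is contained in the convex hull of their gradients. A *descent direction* at $z$ is a vector $h$ with $f'(z;h)<0$. We write $B_r(z)$ for the closed Euclidean ball and $B_r:=B_r(0)$.

The algorithm is

$$z_{k+1}=z_k-\alpha_k\big(s(z_k)+\nu_k\big), \tag{2.2}$$

where $z_0$ is deterministic, $s$ is a Borel selection of $\partial_{\mathrm c}f$, and the $\nu_k$ are iid uniform on $B_r$ for some $r>0$. Put $\mathcal F_k:=\sigma(\nu_0,\dots,\nu_{k-1})$. The run is *standard* if the steps are deterministic and, for some $0<c_1\le c_2$ and $\gamma\in(1/2,1]$,

$$c_1(k+1)^{-\gamma}\le\alpha_k\le c_2(k+1)^{-\gamma}, \tag{2.3}$$

$$\alpha_{k+1}/\alpha_k\to1. \tag{2.4}$$

Let $\mathcal B$ be the event that the iterates are bounded, and $\mathcal L$ the event that they converge to a local minimizer.

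### 2.2 The target

For $\tau=(v_j,\sigma_j)_j\in(\mathbb R^d\times\mathbb R)^n$, set

$$f_j^\tau:=f_j-\langle v_j,\cdot\rangle-\sigma_j,\qquad f^\tau:=\Phi(f_0^\tau,\dots,f_{n-1}^\tau).$$

Linear tilts are the case in which all $v_j$ coincide and all $\sigma_j$ vanish.

**Target statement 2.1** (Generic convergence under separate perturbations). For every max–min objective $f$ with $n$ definable $C^\infty$ pieces on $\mathbb R^d$, and for almost every $\tau$, every standard run on $f^\tau$ satisfies $\mathbb P(\mathcal B\setminus\mathcal L)=0$.

### 2.3 Three pieces and four pieces

Call $\bar z$ a *simplex point* if the gradients $p_j:=\nabla f_j(\bar z)$, $j\in I(\bar z)$, are affinely independent and admit multipliers with

$$\sum_{j\in I(\bar z)}\lambda_jp_j=0,\qquad \sum_{j\in I(\bar z)}\lambda_j=1,\qquad \lambda_j>0. \tag{2.5}$$

**Theorem 2.2** (Escape from three pieces). *Let $f$ be a max–min objective with $C^1$ pieces. Let $\bar z$ be a simplex point with a descent direction and at most three active pieces. Then every standard run satisfies $\mathbb P(z_k\to\bar z)=0$.*

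**Theorem 2.3** (Generic limits). *Let $f$ be a max–min objective with definable $C^\infty$ pieces. For almost every $\tau$ and every standard run on $f^\tau$, the iterates converge almost surely on $\mathcal B$. The limit is almost surely either a strict local minimizer or a simplex point with a descent direction and at least four active pieces.*

The second alternative does occur. For $(x,y_1,y_2)\in\mathbb R^3$ and $\eta>0$, define

$$\begin{aligned}
\ell_0&:=-x, & \ell_1&:=(3-\eta)x+4\eta y_1,\\
\ell_2&:=(2-50\eta)x+\eta(4y_1+y_2),\qquad & \ell_3&:=(1-50\eta)x-\eta(8y_1+y_2),
\end{aligned}$$

$$g_\eta:=\max\{\ell_0,\min\{\ell_1,\ell_2,\ell_3\}\}. \tag{2.6}$$

**Theorem 2.4** (A stable four-piece trap). *For every sufficiently small $\eta>0$ there are $\epsilon,k_\star,C>0$ with the following property. Let $f=\max\{f_0,\min\{f_1,f_2,f_3\}\}$ have $C^1$ pieces satisfying*

$$|f_j(0)|\le\epsilon,\qquad \|\nabla f_j-\nabla\ell_j\|\le\epsilon\ \text{ on }B_1.$$

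*Then the pieces all agree at exactly one point $\bar z\in B_1$, which is a simplex point with a descent direction. For $\alpha_k=(k+k_0)^{-\gamma}$ with $\gamma\in(1/2,1]$ and $k_0\ge k_\star$, there is a nonempty open set of initial points from which, for every Borel selection and every $r\in(0,\epsilon]$, almost surely*

$$\|z_k-\bar z\|\le C\alpha_k\qquad(k\ge0).$$

**Corollary 2.5** (The exact threshold). *Target statement 2.1 holds if and only if $d\le2$ or $n\le3$.*

**Proof strategy.** Near a simplex point, the iterates divided by the step size follow a piecewise translation, up to errors. With three pieces, a bounded orbit induces a circle map with two arcs. A coupling shows that two nearby orbits of this map remain ordered, so a small push in one particular direction is never undone. Repeated pushes force escape. With four pieces the circle map has three arcs, whose lengths change slowly. By making the orbit cross one arc much more slowly than the others, we turn the equilibrium of these lengths from repelling into attracting.

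## 3 Geometry of generic critical points

This section attaches a piecewise-linear model to each simplex point, shows that generic critical points are simplex points, and deals with those that have no descent direction.

### 3.1 Simplex models

Let $\bar z$ be a simplex point and $I=I(\bar z)$. Near $\bar z$, formula (2.1) remains valid with $\mathcal S$ replaced by the family $\mathcal S'$ of sets $S\cap I$ for which $\min_{j\in S}f_j(\bar z)=f(\bar z)$. On $W:=\operatorname{span}\{p_j:j\in I\}$ define

$$\ell_j(u):=\langle p_j,u\rangle,\qquad g(u):=\max_{S\in\mathcal S'}\min_{j\in S}\ell_j(u).$$

We call such a function $g$ a *simplex model*. If $P_W$ is the orthogonal projection onto $W$, then $f'(\bar z;h)=g(P_Wh)$.

By (2.5) and affine independence, any $|I|-1$ of the gradients form a basis of $W$. Hence for each $i\in I$ there is $h_i\in W$ with

$$\ell_j(h_i)=-1\qquad(j\ne i). \tag{3.1}$$

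If $\mathcal S'$ contains every singleton of $I$, then $f=\max_{j\in I}f_j$ near $\bar z$ and $g>0$ on $W\setminus\{0\}$. If $\{i\}\notin\mathcal S'$, then $g(h_i)=-1$. In that case $\bar z$ has a descent direction, and we call the model *descending*.

Let $N:=\bigcup_{i\ne j}\{\ell_i=\ell_j\}$. At $u\notin N$ exactly one piece $j(u)$ is active, and we put $Tu:=u-p_{j(u)}$. A *$\delta$-orbit* is a sequence in $W\setminus N$ with

$$u_{m+1}=Tu_m+e_m,\qquad \|e_m\|\le\delta. \tag{3.2}$$

The model *traps* if, for some $\delta>0$ and some nonempty open set $D$, all $\delta$-orbits starting in $D$ stay in a common ball.

### 3.2 Generic nondegeneracy

The next lemma is the familiar transversality argument for continuous selections; compare [2, 8].

**Lemma 3.1** (Generic critical points). *Suppose the pieces are $C^\infty$ and definable. For almost every $\tau$, every Clarke-critical point $\bar z$ of $f^\tau$ is a simplex point. It is also a nondegenerate critical point of the restriction of $f^\tau$ to the manifold on which the pieces in $I(\bar z)$ agree.*

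*Proof.* The set of such $\tau$ is definable, hence measurable. For an index set $I$, let $M_I$ be the set where the $f_j^\tau$, $j\in I$, agree. Fix the slopes $v_j$. By Sard's theorem, for almost every choice of offsets and every $I$, the gradients indexed by $I$ are affinely independent along $M_I$. Each $M_I$ is then empty or a manifold of dimension $d+1-|I|$.

Now subtract a common linear function $\langle v,\cdot\rangle$, which does not change these manifolds. For almost every $v$, the common value of the pieces in $I$ is a Morse function on $M_I$ [7, Section 1.7]. For $\varnothing\ne I'\subsetneq I$, the affine combinations of $\nabla f_j^\tau(z)$ with $j\in I'$ and $z\in M_I$ form a smooth image of a manifold of dimension $d+|I'|-|I|<d$. Almost every $v$ avoids these images, so no multiplier at a critical point vanishes. Fubini's theorem finishes the proof. □

We use the following form of the avoidance theorem in [4, Section 4]. Let $f$ be locally Lipschitz and definable. Suppose that near a Clarke-critical point $\bar z$ it is smooth on a smooth manifold $M\ni\bar z$, and that $f|_M$ has zero gradient and a negative Hessian eigenvalue at $\bar z$. Suppose also that there are $c,C>0$ such that, for $z$ and $y\in M$ near $\bar z$ and $\zeta\in\partial_{\mathrm c}f(z)$,

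$$\begin{gathered}
\|\zeta\|\ge c\ \text{ if }z\notin M,\qquad \|P_{T_yM}\zeta-\nabla_Mf(y)\|\le C\|z-y\|,\\
\langle\zeta,z-P_Mz\rangle\ge c\|z-P_Mz\|,
\end{gathered} \tag{3.3}$$

where $P_M$ is the nearest-point projection. Then every standard run has $\mathbb P(z_k\to\bar z)=0$.

**Lemma 3.2** (Points without a descent direction). *A point $\bar z$ as in Lemma 3.1 is an isolated Clarke-critical point. If it has no descent direction, then either it is a strict local minimizer or every standard run has $\mathbb P(z_k\to\bar z)=0$.*

*Proof.* Drop $\tau$ from the notation, and put $I=I(\bar z)$ and $M=M_I$. At nearby points outside $M$, the active set is a proper subset of $I$. Proper faces of $\operatorname{conv}\{p_j\}$ do not contain zero, which gives the first condition in (3.3). The second holds because $P_{T_yM}\nabla f_j(y)=\nabla_Mf(y)$ for all $j\in I$. Nearby Clarke-critical points are therefore critical points of $f|_M$, and nondegeneracy isolates $\bar z$.

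If there is no descent direction, then $f=\max_{j\in I}f_j$ locally, and $g$ is positive on the unit sphere of the normal space $W$ of $M$ at $\bar z$. By continuity and Taylor's formula, there is $c>0$ such that

$$f(z)-f(P_Mz)\ge2c\|z-P_Mz\|$$

near $\bar z$. For $j\in I(z)$, the left side equals $\langle\nabla f_j(z),z-P_Mz\rangle+O(\|z-P_Mz\|^2)$, which gives the third condition. If the Hessian of $f|_M$ is positive definite, the displayed inequality makes $\bar z$ a strict local minimizer. Otherwise the avoidance theorem applies. □

## 4 A monotone coupling for three pieces

The following deterministic statement is the core of the positive result.

**Proposition 4.1** (No bounded reachable set). *Let $g$ be a descending simplex model with at most three pieces. For every $\delta>0$ and $u_0\notin N$, the set $K$ of points lying on $\delta$-orbits from $u_0$ is unbounded.*

*Proof.* Suppose $K$ is bounded. By definition,

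$$B_\delta(Tu)\setminus N\subseteq K\qquad(u\in K). \tag{4.1}$$

Let $\Gamma$ be the countable group generated by the $p_j$, and put $K_0:=K\setminus(N+\Gamma)$. Since $N+\Gamma$ is null, $K_0$ is nonempty. Moreover $T(K_0)\subseteq K_0$. In this proof, an *orbit* means a $T$-orbit in $K_0$.

By (3.1), every piece other than $i$ increases $\langle h_i,\cdot\rangle$ by one. Boundedness therefore implies that

$$\text{every orbit uses every piece infinitely often.} \tag{4.2}$$

*Reduction to one formula.* If $g=\min_j\ell_j$, then $g\le0$ and

$$\|Tu\|^2=\|u\|^2-2g(u)+\|p_{j(u)}\|^2\ge\|u\|^2+\min_j\|p_j\|^2,$$

which contradicts boundedness. By (4.2), the minimal sets of $\mathcal S'$ cover all indices, and $g$ is not the maximum of all its pieces. So there are three pieces, and up to relabeling $g$ is one of

$$g_1=\max\{\ell_0,\min\{\ell_1,\ell_2\}\},\quad g_2=\min\{\ell_1,\max\{\ell_0,\ell_2\}\},\quad g_3=\operatorname{median}\{\ell_0,\ell_1,\ell_2\}.$$

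A step with piece $j$ lowers $\ell_i$ by $G_{ij}:=\langle p_i,p_j\rangle$. By (2.5), each row of $G$ has a negative off-diagonal entry.

For $g_2$, we may assume $G_{01}<0$. On $\{\ell_1<\ell_0\}$ only piece 1 is active, and it increases $\ell_0-\ell_1$. An orbit entering this set would violate (4.2). Outside it, $g_2=g_1$.

For $g_3$, relabel so that $G_{12}$ is the largest off-diagonal entry. Then $G_{01},G_{02}<0$. On $\{\ell_0>\max\{\ell_1,\ell_2\}\}$ the active piece is some $j\in\{1,2\}$. It changes $\ell_0-\ell_i$ by $G_{ij}-G_{0j}\ge0$ for $i=1,2$. An orbit entering this set would again violate (4.2). Outside it, $g_3=g_1$.

Thus $g=g_1$ on $K_0$ in all cases. Put $a:=\ell_1-\ell_0$ and $b:=\ell_2-\ell_0$. Orbits use piece 1 when $0<a<b$, piece 2 when $0<b<a$, and piece 0 otherwise. From now on we use only this rule, which is symmetric in the labels 1 and 2.

*Signs of the increments.* Let $H$ be the Gram matrix of $p_1-p_0$ and $p_2-p_0$. It is positive definite. Since $-p_0=\lambda_1(p_1-p_0)+\lambda_2(p_2-p_0)$, piece 0 increases $a$ and $b$ by

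$$a_0:=\lambda_1H_{11}+\lambda_2H_{12},\qquad b_0:=\lambda_1H_{12}+\lambda_2H_{22}.$$

Assume by symmetry that $b_0\ge a_0$. Then $b_0>0$, because $\lambda_1a_0+\lambda_2b_0=\|p_0\|^2$. For the linear form $\psi:=b_0a-a_0b$, the increments are as follows.

| piece | increment of $b$ | increment of $\psi$ |
|---|---|---|
| 0 | $b_0$ | $0$ |
| 1 | $b_0-H_{12}$ | $-\lambda_2\det H$ |
| 2 | $b_0-H_{22}$ | $\lambda_1\det H$ |

We also have

$$b_0(b-a)=(b_0-a_0)b-\psi. \tag{4.3}$$

Suppose $b_0\ge H_{12}$. By the table and (4.3), pieces 0 and 1 decrease neither $b$ nor $b-a$. After using piece 1, an orbit would then stay in $\{b>\max\{a,0\}\}$ and never use piece 2. Hence $H_{12}>b_0>0$, and in particular $a_0>0$. If $H_{22}\le H_{12}$, positive definiteness gives $H_{11}>H_{12}$ and so $a_0>b_0$, a contradiction. Therefore $H_{22}>H_{12}>b_0$, and pieces 1 and 2 both decrease $b$.

By (4.3), piece 2 is not used where $\psi\le0$, and the other pieces do not increase $\psi$. So (4.2) forces $\psi>0$ on $K_0$. Since $a_0>0$, the inequality $b>0$ implies $a>0$ there. The rule on $K_0$ becomes

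$$\text{piece 0 if }b<0,\qquad\text{piece 1 if }b>0,\ a<b,\qquad\text{piece 2 if }b>0,\ a>b. \tag{4.4}$$

*The return map.* Let $\Sigma:=K_0\cap\{0<b<b_0\}$. Every orbit meets $\Sigma$ at the end of a run of piece 0. From $u\in\Sigma$, the orbit takes one step with piece 1 or 2 and then uses piece 0 as long as $b<0$. It arrives at a point $\widehat Tu\in\Sigma$. If $n_m$ of the first $m$ returns begin with piece 2, then

$$\widehat T^mu=u-(m-n_m)p_1-n_mp_2-lp_0. \tag{4.5}$$

The integer $l$ is determined by $b(u)$, $m$ and $n_m$, because $0<b(\widehat T^mu)<b_0$. In addition,

$$\psi(\widehat T^mu)=\psi(u)+\big((\lambda_1+\lambda_2)n_m-\lambda_2m\big)\det H. \tag{4.6}$$

*The coupling.* Let $e$ be the unit vector with $b(e)=0$ and $a(e)>0$, so that $\psi(e)>0$. Fix $u\in\widehat T(\Sigma)$. The set $N+\Gamma$ is a countable union of lines, none of which contains $u$. By (4.1), we can therefore choose $t\in[\delta/2,\delta]$ with $u':=u+te\in\Sigma$. Let $n'_m$ be the counts for $u'$.

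We claim that $n'_m\ge n_m$ for every $m$, and argue by induction. If $n'_m>n_m$, the weak inequality survives one more return. If $n'_m=n_m$, then (4.5) gives $\widehat T^mu'=\widehat T^mu+te$. By (4.4), the primed orbit then uses piece 2 whenever the unprimed orbit does. This proves the claim.

The function $\bar\psi(u):=\limsup_m\psi(\widehat T^mu)$ is bounded on $\Sigma$ and invariant under $\widehat T$. The claim and (4.6) give $\bar\psi(u')\ge\bar\psi(u)+\delta\psi(e)/2$. Hence $\sup_\Sigma\bar\psi\ge\sup_\Sigma\bar\psi+\delta\psi(e)/2$, a contradiction. □

## 5 Small noise realizes the escape

Two facts remain to be shown. The noise can follow the orbits supplied by Proposition 4.1, and an iterate that has descended far enough is unlikely to come back. We begin with a drift estimate. In this section $g$ is a descending simplex model with at most three pieces, and $\Lambda:=\max_j\|p_j\|$.

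**Lemma 5.1** (Descent away from the origin). *For each $E>0$ there are $c,C>0$ such that the following holds. For every integer $J\ge1$ there is $R>0$ for which every $E$-orbit with $\|u_0\|\ge R$ satisfies*

$$g(u_J)-g(u_0)\le-cJ+C+C\max_{m\le J}\Big\|\sum_{l<m}e_l\Big\|.$$

*Proof.* Let $c>0$ be the least squared norm on the proper faces of $\operatorname{conv}\{p_j\}$. For large $R$, the ball of radius $J(\Lambda+E)$ about $u_0$ meets at most one line of $N$, and it misses $N$ if there are only two pieces. Thus $u_0,\dots,u_J$ use either one piece, or two of the three pieces, say $i$ and $j$, separated by the line $\{\ell_i=\ell_j\}$.

Split $[0,J]$ at the first and last $m$ with $j(u_m)\ne j(u_{m-1})$, if there are any. At these times $|\ell_i-\ell_j|\le C':=2\Lambda(\Lambda+E)$. On each resulting nontrivial interval $[m,m']$, let $q$ be the average of $p_{j(u_l)}$ over $m\le l<m'$. Then $\|q\|^2\ge c$, and $|g-\langle q,\cdot\rangle|\le C'$ at both $u_m$ and $u_{m'}$. Consequently

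$$g(u_{m'})-g(u_m)\le-(m'-m)\|q\|^2+\Big\langle q,\sum_{m\le l<m'}e_l\Big\rangle+2C'.$$

Summing over at most three intervals proves the lemma. □

*Proof of Theorem 2.2.* Let $g$ be the model at $\bar z$, and apply Lemma 5.1 with $E=r+1$. Put $\delta:=\min\{1,r/4,c/(2C)\}$. Choose $J$ with $C+2Cr\sqrt J\le cJ/2-1$, and let $R$ be the corresponding radius. Set

$$\kappa:=c_2/c_1,\qquad C_1:=1+\Lambda J(\Lambda+E),\qquad \Delta:=\kappa(\Lambda R+C_1^2).$$

*Finitely many escape routes.* From each $w\notin N$, some $\delta$-orbit reaches $\{g<-\Delta-1\}$. Suppose not, and cut the $\delta$-orbits from $w$ into blocks of $J$ steps. A block starting outside $B_R$ lowers $g$ by at least one. A maximal string of such blocks starts at $w$ or within $J(\Lambda+E)$ of $B_R$, so its length is uniformly bounded. The reachable set would then be bounded, contrary to Proposition 4.1.

Choose a finite subset of $W\setminus N$ that is $r/4$-dense in $B_{R+\Lambda}$. From each of its points fix one such finite route $w_1,\dots,w_q$. Let $Q$ bound the lengths of these routes. Choose $0<\rho\le\min\{r/4,1/\Lambda\}$ so that all the balls $B_\rho(w_m)$ miss $N$.

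*Rescaling.* The map $u\mapsto(\ell_j(u))_{j\in I}$ is a bijection from $W$ onto $\{y:\sum_j\lambda_jy_j=0\}$. We may therefore define a $C^1$ map $U:\mathbb R^d\to W$ by

$$\ell_j(U(z))=f_j(z)-\sum_{i\in I}\lambda_if_i(z)\qquad(j\in I).$$

It satisfies $U(\bar z)=0$ and $DU(\bar z)=P_W$. Near $\bar z$, the active pieces of $f$ at $z$ are those of $g$ at $U(z)$, and $U^{-1}(N)$ is null. Since $z_k$ has a density for $k\ge1$, the iterates almost surely avoid this null set at positive times.

By (2.4) and continuity of the gradients, there are a bounded neighborhood $V$ of $\bar z$ and a time $k_1\ge1$ with the following property. If $k\ge k_1$ and $z_k\in V$, then $u_m:=U(z_{k+m})/\alpha_k$ almost surely satisfies

$$u_{m+1}=Tu_m-P_W\nu_{k+m}+\varepsilon_m,\qquad\|\varepsilon_m\|\le\min\{\delta,\rho/2\}\qquad(0\le m<J+Q). \tag{5.1}$$

Put $\phi:=g\circ U$. Doob's inequality bounds the expected maximum norm of the first $J$ partial sums of the noise by $2r\sqrt J$. So if in addition $\|U(z_k)\|\ge R\alpha_k$, Lemma 5.1 gives

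$$\mathbb E[\phi(z_{k+J})-\phi(z_k)\mid\mathcal F_k]\le-\alpha_k,\qquad|\phi(z_{k+J})-\phi(z_k)|\le C_1\alpha_k. \tag{5.2}$$

*Return or exit.* Fix $k\ge k_1$. Almost surely, some $l\in\{k,k+J,k+2J,\dots\}$ has $z_l\notin V$ or $\|U(z_l)\|<R\alpha_l$. Indeed, stop at the first such time. The martingale part of the stopped process $\phi(z_l)$ converges, since $\sum\alpha_l^2<\infty$. If the process never stopped, (5.2) would give $\phi(z_l)\to-\infty$, although $\phi$ is bounded on $V$.

*Following a route.* Suppose $k\ge k_1$, $z_k\in V$ and $\|u_0\|<R$. Select a route with $\|w_1-Tu_0\|\le r/4$. For $m=0$, and for $1\le m<q$ whenever $u_m\in B_\rho(w_m)$, we have $\|Tu_m-w_{m+1}\|\le r/2$. With conditional probability $\pi:=(\rho/2r)^d$, the noise $\nu_{k+m}$ lies within $\rho/2$ of $Tu_m-w_{m+1}$. In that case (5.1) gives $u_{m+1}\in B_\rho(w_{m+1})$. Thus $\phi(z_{k+q})\le-\Delta\alpha_k$ with conditional probability at least $\pi^Q$.

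*No return.* On that event, stop at the first $l\in\{k+q,k+q+J,\dots\}$ with $z_l\notin V$ or $\phi(z_l)>-\Lambda R\kappa\alpha_k$. Before stopping, $\|U(z_l)\|\ge R\kappa\alpha_k\ge R\alpha_l$. Hence (5.2) applies, and the stopping time is almost surely finite. Using $\alpha_l\le\kappa\alpha_k$ and $e^x\le1+x+x^2$ for $|x|\le1$, we see that the stopped process

$$\exp\big(\phi(z_l)/(C_1^2\kappa\alpha_k)\big)$$

is a supermartingale. By the choice of $\Delta$, the second stopping criterion occurs with conditional probability at most $e^{-1}<1/2$.

Combining the last three steps gives

$$\mathbb P(z_l\notin V\text{ for some }l\ge k\mid\mathcal F_k)\ge\pi^Q/2\qquad(k\ge k_1).$$

By Lévy's zero–one law, the iterates almost surely lie outside $V$ infinitely often. □

## 6 The four-piece trap

We now prove that $g_\eta$ traps and transfer this property to perturbed pieces. Its gradients satisfy

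$$(6-101\eta)p_0+p_1+p_2+p_3=0,$$

and $p_0,p_1,p_2$ are linearly independent. So $g_\eta$ is a descending simplex model for small $\eta$.

### 6.1 A fast phase and two slow coordinates

Put

$$(\omega_1,\omega_2,\omega_3):=(1,50,50),\qquad q_1:=(4,0),\quad q_2:=(4,1),\quad q_3:=(-8,-1),$$

so that $\ell_i=(4-i-\omega_i\eta)x+\eta\langle q_i,y\rangle$ for $i=1,2,3$. We use the coordinates

$$w:=\eta y,\qquad\theta:=\frac{\ell_1-\ell_0}{4-\eta}=x+\frac{4w_1}{4-\eta}.$$

Define three affine functions with sum one:

$$L_1(w):=w_1+w_2,\qquad L_2(w):=-12w_1-3w_2,\qquad L_3(w):=1+11w_1+2w_2.$$

At $w_\star:=(-53,62)/909$ their values are $(1,50,50)/101$. Direct expansion gives

$$\sum_{i=1}^3\frac{L_i(w)}{\omega_i}\,q_i=A(w-w_\star),\qquad A:=\frac1{50}\begin{pmatrix}64&172\\-23&-5\end{pmatrix}. \tag{6.1}$$

The matrix $50A$ has trace $59$ and determinant $3636$, so both eigenvalues of $A$ have positive real part. By Lyapunov's theorem, there are an inner-product norm $|\cdot|_A$ and $\mu>0$ such that, for small $\eta$,

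$$|h-\eta Ah|_A\le(1-\mu\eta)|h|_A\qquad(h\in\mathbb R^2). \tag{6.2}$$

Let $\mathcal E_\rho:=\{w:|w-w_\star|_A\le\rho\}$, and fix $\rho>0$ so that all $L_i$ are positive on $\mathcal E_{2\rho}$. In this subsection, implied constants are independent of $\eta$ and uniform over $\mathcal E_{2\rho}$.

The differences

$$\ell_1-\ell_2=(1+49\eta)x-w_2,\qquad\ell_2-\ell_3=x+12w_1+2w_2$$

increase with $\theta$. They vanish at $\theta_1=L_1+O(\eta)$ and $\theta_2=L_1+L_2+O(\eta)$, respectively. Each $\ell_i-\ell_0$, $i\ge1$, also increases with $\theta$. Hence, for $w\in\mathcal E_{2\rho}$ and small $\eta$, pieces $0,1,2,3$ are active on the intervals

$$(-\infty,0),\qquad(0,\theta_1),\qquad(\theta_1,\theta_2),\qquad(\theta_2,\infty). \tag{6.3}$$

Along an $\eta^2$-orbit, the increments of $(\theta,w)$ are

$$\begin{aligned}
\text{piece }0&:\quad\big(1+O(\eta^2),\ O(\eta^3)\big),\\
\text{piece }i\ge1&:\quad\big(-(4-i)+\omega_i\eta+O(\eta^2),\ -\eta^2q_i+O(\eta^3)\big).
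\end{aligned} \tag{6.4}$$

Call a state *fresh* if $w\in\mathcal E_\rho$ and $0<\theta<51\eta$.

**Proposition 6.1** (One revolution). *For small $\eta$, every $\eta^2$-orbit starting at a fresh state reaches another fresh state, with $|\theta|\le4$ and $w\in\mathcal E_{2\rho}$ in between. In particular, $g_\eta$ traps.*

*Proof.* Let $w$ be the initial slow coordinate. During the first $12/\eta$ steps the slow coordinate moves by $O(\eta)$. It therefore stays in $\mathcal E_{2\rho}$, and the thresholds in (6.3) stay within $O(\eta)$ of $L_1(w)$ and $L_1(w)+L_2(w)$.

*Advances and wraps.* A *visit* is a time at which $\theta>0$. Consider a visit with $\theta\le3/2$ that uses piece $i$. After this step and $l\le3$ steps with piece 0, the phase is

$$\theta-(4-i)+l+\omega_i\eta+O(\eta^2).$$

This is negative for $l\le2-i$ and positive for $l=4-i$. The phase at the next visit is therefore one of

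$$\theta+\omega_i\eta+O(\eta^2)\quad\text{(an advance)},\qquad\theta-1+\omega_i\eta+O(\eta^2)\quad\text{(a wrap)}.$$

An advance ends with a step of piece 0 from a negative phase, so it ends below $1+O(\eta^2)$. It also gains at least $\eta/2$. A wrap thus occurs within $3/\eta$ visits, hence within $12/\eta$ steps. The first wrap starts below $1+O(\eta^2)$ and ends at a positive phase. It follows that it starts at $1-O(\eta)$ and ends in $(0,51\eta)$. Throughout, $|\theta|\le4$.

*Counting the visits.* Until that wrap, the phases at visits increase from $O(\eta)$ to $1-O(\eta)$. Only $O(1)$ of them fall in the $O(\eta)$ windows containing the two thresholds. Outside these windows, piece $i$ is used on an interval of length $L_i(w)+O(\eta)$, which is crossed in increments $\omega_i\eta(1+O(\eta))$. So piece $i$ is used

$$n_i=\frac{L_i(w)}{\omega_i\eta}+O(1)$$

times. By (6.4) and (6.1), the slow coordinate after the wrap is

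$$w^+=w-\eta^2\sum_{i=1}^3n_iq_i+O(\eta^2)=w-\eta A(w-w_\star)+O(\eta^2).$$

By (6.2), $|w^+-w_\star|_A\le(1-\mu\eta)\rho+O(\eta^2)\le\rho$ for small $\eta$. The new state is fresh. For fixed $\eta$, the region $\{|\theta|\le4,\ w\in\mathcal E_{2\rho}\}$ is bounded and the fresh states have nonempty interior. Hence $g_\eta$ traps. □

### 6.2 Structural stability

For later use we allow a periodic sequence of positive multipliers $t_k$. A model *traps with these multipliers* if it traps when $Tu_m$ in (3.2) is replaced by $u_m-t_mp_{j(u_m)}$.

**Lemma 6.2** (From a model to nearby objectives). *Let $g=\Phi(\ell_0,\dots,\ell_d)$ be a descending simplex model on $\mathbb R^d$ that traps with multipliers $t_k$. Then the conclusions of Theorem 2.4 hold for the objectives $\Phi(f_0,\dots,f_d)$ and the steps $\alpha_k=t_k(k+k_0)^{-\gamma}$.*

*Proof.* Suppose the $\delta$-orbits starting in the open set $D$ stay in $B_R$. Define $U:\mathbb R^d\to\mathbb R^d$ by

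$$\langle p_i-p_0,U(z)\rangle=f_i(z)-f_0(z)\qquad(1\le i\le d). \tag{6.5}$$

The numbers $f_j(z)$ are ordered in the same way as the numbers $\ell_j(U(z))$. Moreover $U(0)=O(\epsilon)$, and $DU=\mathrm{Id}+O(\epsilon)$ on $B_1$. For small $\epsilon$, the contraction principle shows that $U$ is injective on $B_1$ and that its image contains $B_{1/4}$. Its zero $\bar z$ satisfies $\bar z=O(\epsilon)$, and $\|z-\bar z\|\le2\|U(z)\|$ on $B_1$. Affine independence, positivity of the multipliers in (2.5), and the existence of a descent direction persist at $\bar z$.

Put $\beta_k:=(k+k_0)^{-\gamma}$ and $u_k:=U(z_k)/\beta_k$. Start at any interior point of $B_1$ with $u_0\in D\setminus N$. For large $k_0$, these points form a nonempty open set.

Suppose that $z_0,\dots,z_k\in B_1$ and that $u_0,\dots,u_k$ is the beginning of a $\delta$-orbit. Then $\|u_k\|\le R$, so $\|z_k-\bar z\|\le2R\beta_k$. For large $k_0$ this gives $z_{k+1}\in B_1$. The selection equals $\nabla f_{j(u_k)}(z_k)$, and therefore

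$$u_{k+1}=\frac{\beta_k}{\beta_{k+1}}\big(u_k-t_kp_{j(u_k)}+O(\epsilon)\big)=u_k-t_kp_{j(u_k)}+O(\epsilon+1/k_0).$$

The error is at most $\delta$ for small $\epsilon$ and large $k_0$. Almost surely $u_{k+1}\notin N$, because $z_{k+1}$ has a density. This completes the induction. □

## 7 Proofs of the remaining main results

The generic statements now follow from the local ones.

*Proof of Theorem 2.3.* Take $\tau$ as in Lemma 3.1. The series $\sum_k\alpha_k\nu_k$ converges almost surely. By [6], for a locally Lipschitz definable objective and nonsummable, square-summable steps, every accumulation point of a bounded path with this property is Clarke-critical. The accumulation set is connected because $z_{k+1}-z_k\to0$. By Lemma 3.2 it is a single point, and there are at most countably many candidates. Lemma 3.2 and Theorem 2.2 exclude every candidate other than those in the statement. □

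*Proof of Theorem 2.4.* Combine Proposition 6.1 with Lemma 6.2 for $t_k=1$. □

*Proof of Corollary 2.5.* A simplex point has at most $\min\{d+1,n\}$ active pieces, so Theorem 2.3 gives sufficiency. For $(d,n)=(3,4)$, Theorem 2.4 shows that every sufficiently small $\tau$ admits a standard run with $\mathbb P(\mathcal B\setminus\mathcal L)=1$.

For $d>3$, use the four pieces $\ell_j(z)+\frac12\|\xi\|^2$ on $\mathbb R^3\times\mathbb R^{d-3}$, with $\|\tau\|\le\epsilon$ and $r\le\epsilon$. The extra coordinates satisfy $\xi_{k+1}=(1-\alpha_k)\xi_k+\alpha_kO(\epsilon)$, so $\xi_0=0$ gives $\|\xi_k\|\le1$ for all $k$. The three equations (6.5) now define an affine map $U(z,\xi)\in\mathbb R^3$ with linear part $(\mathrm{Id},0)+O(\epsilon)$. The induction in Lemma 6.2 gives $U(z_k,\xi_k)=O(\alpha_k)$. The iterates are therefore bounded and accumulate only on $\{U=0\}$. Every point of this set has the descent direction $(h_1,0)$, so again $\mathbb P(\mathcal B\setminus\mathcal L)=1$.

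For $n>4$, add very negative constant pieces to the outer maximum. They remain inactive near the trapped orbits for small $\tau$. □

## 8 Further consequences

We record three complements. The first applies in particular to the objective of [11].

**Corollary 8.1** (Planar piecewise-affine objectives). *Let $f$ be a coercive max–min objective with affine pieces on $\mathbb R^2$. For almost every sufficiently small $\tau$, every standard run on $f^\tau$ converges almost surely to a strict local minimizer.*

In higher dimensions, the quadratic term used in Section 7 can be replaced by additional linear pieces.

**Corollary 8.2** (Piecewise-linear traps for every $d\ge3$). *For each $d\ge3$, some descending simplex model on $\mathbb R^d$, with $d+1$ pieces, satisfies the conclusions of Theorem 2.4.*

These examples can be made coercive by taking the maximum with $c(\|z\|_\infty-2)$ for large $c$, which changes nothing on $B_1$. As in [11], multiplying the objective by a constant and dividing the steps by it accommodates any prescribed noise radius.

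Finally, Theorems 2.2 and 2.3 are false under (2.3) alone.

**Proposition 8.3** (A three-piece trap for periodic steps). *Let $(t_k)$ repeat the block $20,20,60,30,200$ followed by $400$ ones. For small $\eta>0$, the planar model*

$$\max\{-x,\ \min\{2x-\eta y,\ x+3\eta y\}\}$$

*satisfies the conclusions of Theorem 2.4 with the steps $\alpha_k=t_k(k+k_0)^{-\gamma}$.*

## 9 Interpretation and related work

### 9.1 Why the threshold lies between three and four

In both arguments, piece 0 reduces one coordinate modulo its own step, which leaves a map of a circle. With two remaining pieces, the history of an orbit is summarized by the single integer $n_m$ in (4.5). Two such counts cannot cross without meeting, and this yields monotonicity. With three remaining pieces the count is two-dimensional, and the ordering argument is lost.

The construction exploits this freedom through the speeds $\omega_i$. If all three were equal to one, the matrix in (6.1) would have trace $-137$ and determinant $108$, and the slow equilibrium would repel. Unequal speeds insert a positive diagonal factor that changes the sign of the trace. This is reminiscent of the fact that a product of three positive definite matrices, unlike a product of two, can have eigenvalues with negative real part [3].

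### 9.2 Relation to prior work

The counterexamples in [9, 10, 11] are stable under common tilts. Those of Li [9] and of Li and Hu [10] have conical singularities that are not max–min combinations of finitely many $C^1$ pieces. The example of [11] is such a combination, and Corollary 8.1 shows that almost every small separate perturbation destroys its trap. Theorem 2.4 gives a trap that survives these perturbations and uses the fewest pieces possible for standard runs. Rescaling by the step size, which underlies Lemma 6.2, comes from these three papers; see especially [9, Proposition 3.1].

On the positive side, the generic theorems of [4, 5] assume regularity. Li and Hu [10] prove avoidance of points that are not limiting-critical when the noise has an everywhere positive density. Their escape argument uses the noise to reach a region from which return is unlikely, and Section 5 follows the same pattern. With full support, that region is one step away. With small bounded noise it may be inaccessible, and Proposition 4.1 is what makes it accessible here.

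Nondegenerate critical points of continuous selections were studied in [2, 8]. The map $T$ is a piecewise translation with one more branch than the dimension. Such maps factor over a torus rotation [1, 15], a structure related to (4.5), and observation (4.2) appears in [15, Proposition 2.6]. The return map $\widehat T$ is a version of the double rotations of [14] in which the discontinuity moves with the orbit.

### 9.3 Scope

We do not classify the simplex models with four or more pieces that trap, and we give no bound on escape times. The smallness thresholds in Theorem 2.4 are not computed. Genericity is taken within a fixed max–min representation, so the positive results do not automatically cover parametrizations that tie the pieces together.

## 10 Conclusion

For max–min objectives with smooth definable pieces and slowly varying steps, perturbing the pieces separately restores generic convergence of bounded iterates to local minimizers in the plane, and in any dimension with at most three pieces. With four pieces in three dimensions, convergence to a nonminimizer under small noise is structurally stable.

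## A Proofs of the further consequences

The main theorems do not depend on this appendix.

### A.1 Boundedness for coercive objectives

*Proof of Corollary 8.1.* Deleting the constant terms of the pieces changes $f$ by a bounded amount and leaves a positively homogeneous function. Coercivity therefore gives $f(z)\ge c\|z\|-C$ with $c>0$. A bound of the same form holds for $f^\tau$ when $\tau$ is small.

Every $\zeta\in\partial_{\mathrm c}f^\tau(z)$ is a convex combination of active slopes, so $\langle\zeta,z\rangle\ge f^\tau(z)-C'$. This is nonnegative outside some ball $B_\rho$. The function $\Psi:=\operatorname{dist}(\cdot,B_\rho)^2$ has a Lipschitz gradient, which is a nonnegative multiple of $z$ and vanishes on $B_\rho$. Since the subgradients and the centered noise are bounded,

$$\mathbb E[\Psi(z_{k+1})\mid\mathcal F_k]\le\Psi(z_k)+C''\alpha_k^2.$$

Supermartingale convergence gives $\mathbb P(\mathcal B)=1$, and Theorem 2.3 applies. □

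### A.2 Adding a dimension

*Proof of Corollary 8.2.* By Proposition 6.1 and Lemma 6.2, it suffices to pass from a descending model $g=\Phi(\ell_0,\dots,\ell_d)$ that traps on $\mathbb R^d$ to one on $\mathbb R^{d+1}$. Let $\delta$ and $D$ witness trapping, with $\delta\|h_0\|\le1/2$. By (3.1), each step with a piece other than 0 increases $\langle h_0,\cdot\rangle$ by at least $1/2$. Hence there is $Q$ such that $\delta$-orbits from $D$ use piece 0 in every $Q$ consecutive steps.

For $\sigma>0$, set

$$g'(u,\xi):=\Phi\big(\ell_0(u)+\sigma|\xi|,\ \ell_1(u),\dots,\ell_d(u)\big).$$

This is a descending simplex model with gradients $(p_0,\pm\sigma)$ and $(p_i,0)$, $i\ge1$. Choose $h$ with $(\ell_i-\ell_0)(h)=-1$ for all $i\ge1$, and put $\tilde u:=u+\sigma|\xi|h$. The active argument of $\Phi$ at $(u,\xi)$ is the active piece of $g$ at $\tilde u$.

Along a $\delta'$-orbit of $g'$, the sequence $\tilde u_m$ satisfies (3.2) with error at most $\delta'+\sigma(\sigma+\delta')\|h\|$. Take $\delta':=\sigma/Q$, with $\sigma$ so small that this error is at most $\delta$. Start with $\tilde u_0\in D$ and $|\xi_0|<\sigma$. Then $\tilde u_m$ is uniformly bounded. A step with either new piece maps $[-2\sigma,2\sigma]$ into $[-\sigma,\sigma]$ in the coordinate $\xi$, before the error is added. The errors accumulated before the next such step total at most $Q\delta'=\sigma$. Thus $|\xi_m|\le2\sigma$ for all $m$, and $g'$ traps. □

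### A.3 Periodic multipliers

*Proof of Proposition 8.3.* The three gradients are affinely independent and satisfy $7p_0+3p_1+p_2=0$. By Lemma 6.2, it suffices to show that this descending model traps with the given multipliers.

Put $\theta:=x-\eta y/3$ and $L:=11\eta y/3$. For $L>0$, pieces $0,1,2$ are active on $\theta<0$, $0<\theta<L$ and $\theta>L$. Along an $\eta^2$-orbit, a step with multiplier $t$ changes $\theta$ by $t$, $-2t$ or $-t$, respectively, up to $O(\eta^2)$. Let $T_j$ be the sum of the multipliers used with piece $j$ during one period. Over that period, $L$ changes by

$$\tfrac{11}3\eta^2(T_1-3T_2)+O(\eta^3). \tag{A.1}$$

Suppose a period starts at phase $\theta_0\in[-3,3]$ with $30\le L\le50$. We omit $O(\eta^2)$ terms from the phases. The first two steps use pieces 0 and 1 in some order and lead to $\theta_0-20$. The third leads to $\theta_0+40$. There are now two cases.

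- *The fourth step uses piece 2*, which is forced if $L\le36$. The next two phases are $\theta_0+10$ and $\theta_0-390$. Piece 2 is not used again, so $T_2=30$.
- *The fourth step uses piece 1*, which is forced if $L\ge44$. The next two phases are $\theta_0-20$ and $\theta_0+180$. The unit steps that follow give $T_2\ge126$.

In both cases the $400$ unit steps bring the phase to $[-2,1]$ and keep it there, up to $O(\eta^2)$. The next period therefore starts in $[-3,3]$.

Since $T_0+T_1+T_2=730$ and $|T_0-2T_1-T_2|\le6$, we have $|3T_1+2T_2-730|\le6$. Hence $T_1-3T_2>100$ in the first case and $T_1-3T_2<-100$ in the second. By (A.1), $L$ increases if $L\le36$, decreases if $L\ge44$, and always changes by $O(\eta^2)$. For small $\eta$, the rectangle $[-3,3]\times[30,50]$ is therefore preserved from one period to the next, and the model traps. □
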